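# Tight Excess Risk Bounds for Marginal-Preserving Synthetic Data When the Real Data Is Clustered

Claude

*Autonomous unpublished manuscript*

## Abstract

Private synthetic data is often built to reproduce the order-$d$ marginals of a real dataset. Zhou et al. (2024) bounded the worst-case excess risk of linear models trained on such data. They asked which assumptions on the real data give better bounds, and whether nonlinear models can be covered.

We address both questions. Suppose the real records lie within root-mean-square distance $r$ of $(ed/k)^k$ points. Then every marginal-preserving synthetic dataset trains all Lipschitz models with excess risk $O(r+k/d)$, and linear models with excess risk $O((r+k/d)/d)$, whatever the number of attributes. We prove that both rates are optimal for every learner that sees only the marginals, even when $r$ is exponentially small in $k$. We also show that a dataset must be clustered if its marginals determine it in Wasserstein distance.

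## 1 Introduction

A differentially private (DP) synthetic dataset can be released once and then used for any number of learning tasks. Many generators promise only to preserve low-order marginals, so it matters what this promise implies for a trained model.

For $n$ records with $m$ features scaled into the unit ball, Zhou et al. (2024) show that $\ell_1$ error $\nu$ on all order-$d$ marginals gives linear models excess risk $O(d^{-1/2}+(3m)^{d-1}\nu/n)$. They also prove a worst-case lower bound. Their experiments do much better than the worst case, and their first two open problems ask for suitable assumptions on the data and for an extension to nonlinear models.

**Clustered data.** We assume that the real records are within distance $r$, on average, of $N$ centers. The centers need not be separated or known to the generator, and the labels are arbitrary. Nothing is assumed about the synthetic data beyond its marginals. It is convenient to write

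$$N=(ed/k)^k,\qquad 1\le k\le d.$$

As $k$ varies, $N$ takes every value from $ed$ to $e^d$. The parameter $k$ acts as an intrinsic dimension: data that can be covered by $(3/s)^k$ balls of radius $s$, for all small $s$, satisfies the assumption with $r=O(k/d)$.

### 1.1 Our Contributions

For exactly preserved marginals, the optimal excess risk is as follows. The lower bounds in the second row hold for $\min\{k/d,e^{-ck}\}\le r\le1$.

| Real data | Lipschitz models | Linear models |
|---|---|---|
| Arbitrary | $\Theta(1)$ | $\Theta(1/d)$ |
| $(ed/k)^k$ clusters of radius $r$ | $\Theta(r+k/d)$ | $\Theta((r+k/d)/d)$ |

- In Section 3, we prove the upper bounds, allowing noisy marginals. They cover, for example, networks with bounded spectral norms and kernel machines with Lipschitz feature maps. For data with bounded doubling constant, the excess risk decays faster than every power of $d$.
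- In Section 4, we prove the matching lower bounds. If $r=0$ and $k\le d/20$, the marginals determine the dataset exactly. Our construction shows that an $e^{-\Omega(k)}$ fraction of outliers already forces the full errors $k/d$ and $k/d^2$.
- Section 4 also gives a converse for each individual dataset. The order needed to determine it to a fixed Wasserstein accuracy is the logarithm of its number of clusters, up to a logarithmic factor and a constant change in accuracy.

### 1.2 Related Work

The lower bound of Zhou et al. rests on Dagan and Feldman (2020). Li et al. (2023) analyze one marginal-based mechanism under a Bayesian network assumption. He (2026) and Zare Moayedi et al. (2026) design private mechanisms whose Wasserstein error depends on intrinsic dimension. Our upper bounds apply to every marginal-preserving generator.

The rate $1/d$ for arbitrary data is familiar from Jackson's theorem and moment matching (Kong and Valiant, 2017; Musco et al., 2024), and we claim no novelty for it. Ding et al. (2026) study more general moment-matching mechanisms. Gollakota et al. (2023) also place assumptions on only one of two moment-matched distributions, in their case concentration and anti-concentration.

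Several of our tools have known antecedents. Conditioning on a few attributes is the method of correlation rounding (Raghavendra and Tan, 2012), which Barak et al. (2017) extend to polynomial reweighting. Our reweighting polynomials come from Grover's (1996) search, through the polynomial method of Beals et al. (2001). We combine them with a Winnow update (Littlestone, 1988) and length-squared sampling (Tang, 2019). Kothari (2014) obtains a similar logarithmic saving for exact oracle identification. Lemma A.3 is an analogue for marginals of the quantum mean estimation bound of Kothari and O'Donnell (2023), with a different proof.

The lower bound uses a polynomial growth argument in the spirit of Klauck et al. (2007) and a dual polynomial of the kind built by Bun and Thaler (2013). Passing from approximate to exact marginals goes back to Alon et al. (2003). Proposition 4.2 is essentially the partial identification argument of Wigderson and Yehudayoff (2012).

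## 2 Notation and Background

Throughout, $d\ge3$. The positive constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute.

### 2.1 Data and Marginals

A dataset is a multiset of $n$ records $(x,y)$, which we identify with its empirical distribution. The vector $x$ lies in a finite product set $\mathcal X\subset[-1,1]^m$. The label $y\in\{-1,1\}$ counts as attribute $m+1$, and $l$ is the largest number of values of an attribute.

Two datasets of size $n$ are *$(d,\nu)$-close* if their count tables on every set of at most $d$ attributes differ by at most $\nu$ in $\ell_1$. We write

$$\eta=(3m)^{d-1}\nu/n,\qquad \rho(x,x')=\|x-x'\|_2/\sqrt m .$$

The distance $\rho$ corresponds to the unit-ball scaling of Zhou et al. Let $W_2(P,Q)$ be the minimum of $(\mathbb E\rho(x,x')^2)^{1/2}$ over couplings of $P$ and $Q$ that preserve the label.

**Definition 2.1 (Clustered Dataset).** A dataset $D$ is *$(N,r)$-clustered* if some set $\mathcal C\subset[-1,1]^m$ of at most $N$ points satisfies $\mathbb E_D\,\rho(x,\mathcal C)^2\le r^2$.

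### 2.2 Models and Losses

The loss $\varphi$ is convex and $K$-Lipschitz. The empirical risk and the excess risk in a class $\mathcal F$ are

$$L(f,D)=\mathbb E_D\,\varphi(yf(x)),\qquad \mathcal E(f,D)=L(f,D)-\inf_{g\in\mathcal F}L(g,D).$$

The class $\mathsf{Lip}$ consists of all $f:[-1,1]^m\to[-1,1]$ that are 1-Lipschitz for $\rho$. Its subclass $\mathsf{Lin}$ consists of the maps $x\mapsto\langle w,x\rangle$ with $\|w\|_2\le1/\sqrt m$. Larger norm bounds can be absorbed into $K$.

### 2.3 Low-Order Functions

Let $V_h$ be the span of the functions on $\mathcal X$ that depend on at most $h$ attributes. Its members have *order* at most $h$. Two distributions on $\mathcal X$ have the same order-$h$ marginals exactly when their expectations agree on $V_h$.

**Definition 2.2 (Probe).** A *probe of order $h$* is a finite family of nonnegative functions $p_o\in V_h$ with $\sum_op_o=1$. On input $x$, it returns outcome $o$ with probability $p_o(x)$.

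Reading one attribute has order 1, and tossing coins has order 0. A probe of order $h$ followed by an adaptively chosen probe of order $h'$ is a probe of order $h+h'$, since the probabilities multiply. Probes appear only in the analysis.

**Theorem 2.3 (V. Markov; see Rivlin, 1990).** If a polynomial of degree at most $d$ is bounded by 1 in absolute value on $[0,1]$, then for $j\ge1$ its coefficient of $s^j$ has absolute value at most $(2d)^{2j}/(2j)!\le(ed/j)^{2j}$.

**Lemma 2.4 (Repair).** Let $V$ be a space of functions on a finite set that contains the constants, and let $0\le\zeta<1$. Suppose $|\mathbb E_Pg-\mathbb E_Qg|\le\zeta\|g\|_\infty$ for all $g\in V$. Then there are distributions $P'\ge(1-\zeta)P$ and $Q'\ge(1-\zeta)Q$ whose expectations agree on $V$.

*Proof.* By Hahn–Banach, some signed measure $\xi$ with $\|\xi\|_1\le\zeta$ agrees with $P-Q$ on $V$. Its total mass is zero. Normalize $P+\xi_-$ and $Q+\xi_+$. ∎

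## 3 Upper Bound on the Excess Empirical Risk

### 3.1 Bounding the Risk via Clustering

**Theorem 3.1.** Let $1\le k\le d$, let the real dataset $D_r$ be $((ed/k)^k,r)$-clustered, and put $\alpha=r+k/d$. Let $D_s$ be $(d,\nu)$-close to $D_r$, and let $f_s$ minimize $L(\cdot,D_s)$ over $\mathcal F$.

1. If $\mathcal F\subseteq\mathsf{Lip}$, then $\mathcal E(f_s,D_r)=O\big(K(\alpha+\sqrt\eta)\big)$.
2. If $\mathcal F\subseteq\mathsf{Lin}$, then $\mathcal E(f_s,D_r)=O\big(K(\alpha/d+\eta)\big)$.
3. Every distribution $Q$ with the same order-$d$ marginals as $D_r$ has $W_2(D_r,Q)=O(\alpha)$.

Part 2 has the same noise term as Theorem 3.1 of Zhou et al. For data of intrinsic dimension $k$, it replaces their $d^{-1/2}$ by $k/d^2$.

The proof builds a probe of order $d/2$ that locates a real record to within $O(\alpha)$. The law of its outcome and its mean squared error are both determined by the marginals. The probe therefore locates synthetic records equally well, which gives parts 1 and 3. Conditioned on the outcome, the two datasets still share marginals of order about $d/2$, and this gains a further factor $1/d$ for linear models. Appendix A contains the full proof.

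Clustering at every scale and location gives more. A dataset has *doubling constant* $\kappa\ge2$ if the records in any $\rho$-ball can be covered by $\kappa$ balls of half the radius. All centers are taken in $[-1,1]^m$.

**Theorem 3.2.** If $D_r$ has doubling constant $\kappa$, then parts 1 and 3 of Theorem 3.1 hold with $\alpha=\exp(-c\sqrt d/\kappa^7)$.

### 3.2 DP Synthetic Data

Zhou et al. (2024, Lemmas 3.3 and 3.4) show that their Mechanism 1 is $(\epsilon,\delta)$-DP. They also show that, with probability $1-2^{-\lambda}$, its output is $(d,\nu)$-close to its input for

$$\nu=O\Big(\epsilon^{-1}m^{d/2}l^d\sqrt{\ln(1.25/\delta)\,(\lambda+d\ln(ml))}\Big).$$

This value does not depend on $n$, so $\eta\to0$ as $n$ grows.

**Corollary 3.3.** On $((ed/k)^k,r)$-clustered inputs with $n$ sufficiently large, that mechanism gives excess risk $O(K\alpha)$ for Lipschitz models and $O(K\alpha/d)$ for linear models, with probability $1-2^{-\lambda}$.

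## 4 Lower Bound on the Excess Empirical Risk

**Theorem 4.1.** There is $c>0$ such that the following holds. Let $\varphi(t)=\max\{0,\frac12-t\}$, and let

$$1\le k\le d,\qquad \min\{k/d,e^{-ck}\}\le r\le1,\qquad \alpha=r+k/d.$$

For each $\mathcal F\in\{\mathsf{Lip},\mathsf{Lin}\}$ there are $((ed/k)^k,r)$-clustered datasets $D_0,D_1$, on $O(d^2/k)$ two-valued attributes and with identical order-$d$ marginals, such that every $f\in\mathcal F$ satisfies

$$\mathcal E(f,D_0)+\mathcal E(f,D_1)\ge\begin{cases}c\,\alpha,&\mathcal F=\mathsf{Lip},\\ c\,\alpha/d,&\mathcal F=\mathsf{Lin}.\end{cases}$$

Taking $D_1$ as synthetic data for $D_0$ shows that Theorem 3.1 is tight. More generally, a randomized learner that selects $f\in\mathcal F$ from the marginals has the same output law on both datasets. Its expected excess risk on one of them is at least half the bound. Repeating records makes $n$ arbitrarily large, so Corollary 3.3 is tight too.

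The construction starts from two distributions on $T\asymp k$ bits that agree to order $T/10$. Each bit is hidden at a random position in its own block of $B$ attributes. The resulting distributions have small supports, but bounded functions of order up to $cT\sqrt B$ distinguish them only with advantage $8^{-T}$. Adding that fraction of outliers makes their marginals exactly equal. The details are in Appendix B.

Some lower limit on $r$ is unavoidable.

**Proposition 4.2.** An $(N,0)$-clustered dataset is the only distribution with its order-$d$ marginals once $d\ge2\log_2(2N+1)$. For $N=(ed/k)^k$, this holds whenever $1\le k\le d/20$.

Finally, clustering is necessary for part 3 of Theorem 3.1. Let $N_D(r)$ be the least $N$ for which $D$ is $(N,r)$-clustered. Let $d_D(a)$ be the least $d\ge3$ for which every distribution with the order-$d$ marginals of $D$ is within $W_2$ distance $a$ of $D$.

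**Proposition 4.3.** For every dataset $D$ and every $0<a\le1$,

$$\frac{\ln N_D(a)}{\ln((m+1)l)}\ \le\ d_D(a)\ \le\ \frac Ca\left(1+\frac{\ln N_D(a/C)}{\ln(2/a)}\right).$$

## 5 Conclusions and Future Work

Clustering of the real data extends the guarantees for marginal-preserving synthetic data to all Lipschitz models and improves them for linear models. Theorems 3.1 and 4.1 determine both rates up to constants. Those constants are very large, so the results make no numerical prediction at orders such as $d=4$.

Three questions remain open: (1) the exact rate for $0<r<\min\{k/d,e^{-ck}\}$; (2) the optimal exponent in Theorem 3.2; and (3) the optimal dependence on $\nu$.

## A Proofs in Section 3

### A.1 Locating a Record

Fix $\gamma=2^{-13}$.

**Lemma A.1.** Let $\mathcal C\subset[-1,1]^m$ have at most $N$ points, where $N\ge2$. Let $\mathbf c\in[-1,1]^m$ and $0<s\le1$. There is a probe of order

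$$O\left(\min\left\{\frac1s\Big(1+\frac{\ln N}{\ln(4/s)}\Big),\ N\ln N\right\}\right)$$

whose output $\mathbf c'\in[-1,1]^m$ always satisfies $\rho(\mathbf c',\mathbf c)\le2s$. If $\rho(x,\mathbf c)\le s$ and $\rho(x,\mathcal C)\le\gamma s$, then $\rho(x,\mathbf c')\le s/6$ with probability at least $2/3$.

*Proof.* Discard the centers farther than $2s$ from $\mathbf c$, and output $\mathbf c$ if none remain. For $x$ and each remaining center $z$, put

$$u=\frac{x-\mathbf c}{2s\sqrt m},\qquad u^z=\frac{z-\mathbf c}{2s\sqrt m}.$$

Then $\|u^z\|_2\le1$. Under the hypotheses on $x$, its nearest center $z^*$ remains and $\|u-u^{z^*}\|_2\le\gamma/2$. Hence the set $J_0=\{j:|u_j^{z^*}|<|u_j|/2\}$ satisfies

$$\sum_{j\in J_0}u_j^2\le\gamma^2.\tag{1}$$

*Step 1: sampling a coordinate.* Let $q=\lceil1/s\rceil\le2/s$. Define the polynomial $F$ of degree $q-1$ by $F(\sin^2\theta)=\sin^2(q\theta)/\sin^2\theta$. Put

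$$b_j=\frac{(x_j-\mathbf c_j)^2}{4m}=s^2u_j^2,\qquad b=\sum_jb_j.$$

For every $x\in\mathcal X$ we have $b\in[0,1]$, so $F(b)\ge0$ and $bF(b)\le1$. Returning $j$ with probability $b_jF(b)$, and otherwise nothing, is therefore a probe of order $q$.

Under the hypotheses, $b=\sin^2\theta\le s^2/4$ for some $0\le\theta\le\pi s/4$. Thus $q\theta\le\pi/2$ and $F(b)\ge(2q/\pi)^2$. Coordinate $j$ is returned with probability at least $u_j^2/3$.

*Step 2: learning where to read.* Set

$$M=e^{1/\gamma^2}\sqrt{4/s},\qquad G=\left\lceil\frac{\ln N}{\gamma^2\ln M}\right\rceil.$$

Give each center weight $\omega_z=1$ and run $G$ rounds. At the start of a round, define

$$\bar p_j=\frac{\sum_z\omega_z(u^z_j)^2}{\sum_z\omega_z},\qquad J=\{j:u_j^2>4M\bar p_j\}.$$

Run Step 1. If it returns $j$, promote every $z$ with $(u_j^z)^2>M\bar p_j$ by multiplying its weight by $M$.

The promoted centers hold at most a $1/M$ share of the weight, so the total weight at most doubles in a round. Hence $z^*$ is promoted at most $(\ln N+G\ln2)/\ln M$ times. It is promoted whenever the returned coordinate lies in $J\setminus J_0$. By (1) and Step 1, a uniformly random round therefore satisfies

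$$\mathbb E\sum_{j\in J}u_j^2\le\gamma^2+\frac{3(\ln N+G\ln2)}{G\ln M}\le7\gamma^2.$$

Keep the vector $\bar p$ of that round. With probability at least $6/7$,

$$\sum_{j\in J}u_j^2\le(7\gamma)^2.\tag{2}$$

*Step 3: choosing a center.* Since $\sum_j\bar p_j\le1$, we can draw $j$ with probability $\bar p_j$. Read $x_j$, which determines whether $j\in J$, and form

$$Y_z=u_ju_j^z\,\mathbb I[j\notin J]/\bar p_j$$

for all $z$. If nothing is drawn, set $Y_z=0$. Note that $\bar p_j=0$ forces $u_j^z=0$.

We have $\mathbb EY_z^2\le4M$. Under (2), Cauchy–Schwarz gives $|\mathbb EY_z-\langle u,u^z\rangle|\le7\gamma$. Use $O(M\gamma^{-2}\ln N)$ draws, median of means, and a union bound. With probability at least $6/7$, this gives estimates $\hat Y_z$ within $8\gamma$ of $\langle u,u^z\rangle$ for all $z$.

Output the center $\mathbf c'$ minimizing $\|u^z\|_2^2-2\hat Y_z$. With probability at least $5/7$,

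$$\|u-u^{\mathbf c'}\|_2^2\le\gamma^2/4+32\gamma\le36\gamma,$$

so $\rho(x,\mathbf c')\le12s\sqrt\gamma\le s/6$.

The order is $Gq+O(s^{-1/2}\ln N)$. This gives the first bound because $\sqrt s\ln(4/s)$ is bounded.

For the second bound, skip the rounds and use equal weights with $M=N$. Then $N\bar p_j\ge(u_j^{z^*})^2$, so $J\subseteq J_0$ and (2) follows from (1). ∎

**Lemma A.2.** Under the hypotheses of Theorem 3.1 or Theorem 3.2, some probe of order at most $d/2$ has an output $\hat{\mathbf c}\in[-1,1]^m$ with $\mathbb E_{D_r}\rho(x,\hat{\mathbf c})^2=O(\alpha^2)$.

*Proof.* Fix an integer $I\ge0$ and put $s_a=2^{a-I}$. Start from $\mathbf c=0$ and run phases $a=I,\dots,1$. In phase $a$, repeat Lemma A.1 at scale $s_a$ a total of $O(a)$ times. Move $\mathbf c$ to an output that is within $s_a/3$ of more than half of the outputs, if there is one.

Suppose the hypotheses of Lemma A.1 hold at the start of phase $a$. By Hoeffding's inequality, with probability at least $1-8^{-a}$ more than half of the outputs are within $s_a/6$ of $x$. The new $\mathbf c$ is then within $s_a/2=s_{a-1}$ of $x$.

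Consider the first phase $a$ in which this event fails or $\rho(x,\mathcal C)>\gamma s_a$. The moves from that phase onward total at most $4s_a$, so the final error is at most $5s_a$. If there is no such phase, the error is at most $s_0$. Thus, for every $x$,

$$\mathbb E\rho(x,\hat{\mathbf c})^2\le s_0^2+25\sum_{a\ge1}8^{-a}s_a^2+\frac{25}{\gamma^2}\rho(x,\mathcal C)^2=O\big(s_0^2+\rho(x,\mathcal C)^2\big).$$

For Theorem 3.1, let $A$ be a large constant. If $Ak/d>1$, take $I=0$. Otherwise choose $s_0\in[Ak/d,2Ak/d)$. In that case $\ln N\le k\ln(2eA/s_0)$, and $\ln(4/s_a)>1$ gives

$$1+\frac{\ln N}{\ln(4/s_a)}\le k(3+a+\ln A).$$

The total order is at most

$$C\sum_{a\ge1}\frac{ak(3+a+\ln A)}{2^as_0}=O\Big(\frac{1+\ln A}{A}\,d\Big),$$

which is at most $d/2$ for large $A$.

For Theorem 3.2, choose the centers afresh in each phase. The records within $s_a$ of $\mathbf c$ are covered by $\kappa^{13}$ balls of radius $\gamma s_a$. With these centers, the second hypothesis of Lemma A.1 follows from the first for every record of $D_r$. The mean squared error is $O(4^{-I})$ and the order is $O(I^2\kappa^{14})$. Take $I=\lfloor c\sqrt d/\kappa^7\rfloor$. ∎

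### A.2 A Variance-Sensitive Bound for Linear Models

**Lemma A.3.** Let $P,Q$ be distributions on $\mathcal X$ with the same order-$h$ marginals, where $h\ge1$. Let $f(x)=f_0+\sum_jf_j(x_j)$ with $f_0$ constant, and put $\Sigma=\sum_{j=1}^m\|f_j\|_{L^2(P)}$. Every convex 1-Lipschitz $\phi$ satisfies

$$|\mathbb E_P\phi(f)-\mathbb E_Q\phi(f)|\le80\,\Sigma/h.$$

*Proof.* Each $f_j$ has the same norm under $P$, $Q$ and $R=(P+Q)/2$. The left side is at most $2\Sigma$, so we may assume $h\ge3$. Put $q=\lfloor h/3\rfloor\ge h/5$ and $\tau=2\Sigma/q$.

Work in complex $L^2(R)$, with inner product conjugate-linear in the first argument. Functions also act as multiplication operators. The function $\chi=(P-Q)/(P+Q)$ satisfies $|\chi|\le1$ and $\chi\perp V_h$. Moreover, $\mathbb E_Pg-\mathbb E_Qg=2\langle\chi,g\rangle$.

Let $\Pi_i$ be the orthogonal projection onto $V_i$, with $\Pi_{-1}=0$. Define

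$$H_i=\Pi_i-\Pi_{i-1},\qquad S_a=\frac1q\sum_{i=a}^{a+q-1}\Pi_i,\qquad\Gamma_a=\Pi_{a+q}-\Pi_{a-1}.$$

*A commutator bound.* Let $u$ be a $\pm1$-valued function of $x_j$. Since $uV_i\subseteq V_{i+1}$,

$$[\Pi_i,u]=H_iuH_{i+1}-H_{i+1}uH_i.$$

The operators $H_iuH_{i+1}$ act between mutually orthogonal subspaces, so any sum of distinct ones has norm at most 1. Hence $\|[S_a,u]\|\le2/q$ and $[S_a,u]=[S_a,u]\Gamma_a$.

Average uniformly over all such $u$, and put

$$Z_j=S_a-\mathbb E_u(uS_au)=\mathbb E_u\big(u[u,S_a]\big).$$

Then $Z_j$ is self-adjoint, $\|Z_j\|\le2/q$ and $Z_j=Z_j\Gamma_a$. The operator $\mathbb E_u(uS_au)=\sum_v\mathbb I[x_j=v]\,S_a\,\mathbb I[x_j=v]$ commutes with $f_j$. Therefore

$$\langle g',[S_a,f]g\rangle=\sum_j\big(\langle Z_jg',f_jg\rangle-\langle f_jg',Z_jg\rangle\big).$$

For $|g|,|g'|\le1$ this gives

$$|\langle g',[S_a,f]g\rangle|\le\tau\big(\|\Gamma_ag'\|+\|\Gamma_ag\|\big)\le2\tau.\tag{3}$$

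*Characteristic functions.* Put $g_t=e^{itf}$ and $\chi_t=\chi e^{itf}$. We use the identity

$$\frac{\mathrm d}{\mathrm dt}\langle e^{itf}g',S_ae^{itf}g\rangle=i\langle e^{itf}g',[S_a,f]e^{itf}g\rangle.$$

Both $\langle g_t,(\mathrm{Id}-S_0)g_t\rangle$ and $\langle\chi_t,S_{2q}\chi_t\rangle$ vanish at $t=0$. By (3), both are at most $2\tau|t|$. Since $\Gamma_q\preceq\mathrm{Id}-S_0$ and $\Gamma_q\preceq S_{2q}$,

$$\|\Gamma_qg_t\|^2\le2\tau|t|,\qquad\|\Gamma_q\chi_t\|^2\le2\tau|t|.$$

Fix $t>0$ and let $\psi(s)=\langle\chi_{s-t},S_qg_s\rangle$. Then $\psi(0)=\langle\chi,e^{itf}\rangle$ and $\psi(t)=0$. The first inequality in (3) now gives $|\psi'|\le2\tau\sqrt{2\tau t}$ on $[0,t]$. Thus

$$|\langle\chi,e^{itf}\rangle|\le\min\{1,(2\tau t)^{3/2}\}.$$

*The loss.* We have $|z|=\frac2\pi\int_0^\infty(1-\cos tz)\,t^{-2}\,\mathrm dt$ and $\langle\chi,1\rangle=0$. So for every real $b$,

$$\big|\langle\chi,|f-b|\rangle\big|\le\frac2\pi\int_0^\infty\min\{1,(2\tau t)^{3/2}\}\frac{\mathrm dt}{t^2}=\frac{12\tau}\pi.$$

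On the finite range of $f$, the function $\phi$ equals an affine function plus $\sum_ic_i|z-b_i|$, with $c_i\ge0$ and $\sum_ic_i\le1$. The affine part contributes nothing because $\chi\perp V_1$. The total is at most $24\tau/\pi\le80\Sigma/h$. ∎

### A.3 Proof of Theorems 3.1 and 3.2

The loss of a model in $\mathsf{Lip}$ ranges over an interval of length at most $2K$, so we may assume $\eta<1$.

*Removing the noise.* Let $V$ be the space of functions $g(x,y)$ with $g(\cdot,y)\in V_{d-1}$ for both labels. Fix $x^0\in\mathcal X$. For $S\subseteq[m]$, define

$$g_S(x,y)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(x_{S'},x^0_{[m]\setminus S'},y).$$

Then $g=\sum_Sg_S$, and $g_S=0$ for $|S|\ge d$. Each $g_S$ depends only on $(x_S,y)$ and is bounded by $2^{|S|}\|g\|_\infty$. Hence

$$|\mathbb E_{D_r}g-\mathbb E_{D_s}g|\le\frac\nu n\sum_{j<d}\binom mj2^j\|g\|_\infty\le\eta\|g\|_\infty.$$

Lemma 2.4 gives $P\ge(1-\eta)D_r$ and $Q\ge(1-\eta)D_s$ that agree on $V$. Passing to $P$ and $Q$ changes each risk by at most $2K\eta$.

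*Conditioning.* Run the probe of Lemma A.2 and call its outcome $o$. The pair $(y,o)$ has the same law under $P$ and $Q$. Given $(y,o)$, the two laws of $x$ share their marginals of order

$$h=d-1-\lfloor d/2\rfloor\ge\max\{1,d/4\}.$$

For a fixed outcome, $\rho(\cdot,\hat{\mathbf c})^2$ has order 1. So $\Delta_{y,o}^2=\mathbb E[\rho(x,\hat{\mathbf c})^2\mid y,o]$ is the same under $P$ and $Q$. By Lemma A.2 and $\rho\le2$,

$$\Delta^2:=\mathbb E\Delta_{y,o}^2=O(\alpha^2+\eta).$$

*Lipschitz models.* Couple $P$ and $Q$ by giving them the same $(y,o)$. The triangle inequality through $\hat{\mathbf c}$ gives $W_2(P,Q)\le2\Delta$. With $\eta=0$, this is part 3. It also gives $|L(f,P)-L(f,Q)|\le2K\Delta$ for every $f\in\mathsf{Lip}$.

*Linear models.* Given $(y,o)$, apply Lemma A.3 with $f_0=\langle w,\hat{\mathbf c}\rangle$ and $f_j=w_j(x_j-\hat{\mathbf c}_j)$. Cauchy–Schwarz gives $\Sigma\le\Delta_{y,o}$. Averaging yields $|L(f,P)-L(f,Q)|=O(K\Delta/d)$. This is $O(K(\alpha/d+\eta))$, because $\sqrt\eta/d\le\eta+d^{-2}$ and $\alpha\ge1/d$.

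Parts 1 and 2 follow from $\mathcal E(f_s,D_r)\le2\sup_{f\in\mathcal F}|L(f,D_r)-L(f,D_s)|$. ∎

## B Proofs in Section 4

### B.1 Raising the Order with Few Outliers

Let $T$ be a positive multiple of 20. Let $B\ge2^{51}\max\{1,d^2/T^2\}$ be an integer, and put $m=TB$. Encode $z\in\{0,1\}^T$ as $v\in\{0,1\}^m$, using $T$ blocks of length $B$. If $z_i=0$, block $i$ is zero. Otherwise it has a single 1 at an independent uniform position. Write $\tilde\mu$ for the law of $v$ when $z\sim\mu$.

**Lemma B.1.** Let $\mu_0,\mu_1$ have rational probabilities and the same order-$T/10$ marginals. There are distributions $P_0,P_1$ on $\{0,1\}^m$ with rational probabilities and the same order-$d$ marginals such that $P_b\ge(1-8^{-T})\tilde\mu_b$.

*Proof.* Let $g$ have order at most $d$ with $|g|\le1$. Let $F(u)$ be its mean when the bits are independent and those in block $i$ have mean $u_i$. Then $F$ has degree at most $d$, and $|F|\le1$ on $[0,1]^T$. Applying Theorem 2.3 to $s\mapsto F(su)$ shows that the homogeneous part $F_j$ of degree $j$ satisfies $|F_j|\le(ed/j)^{2j}$ on $[0,1]^T$.

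For $|S|=j\ge1$, let $c_S$ be the coefficient of $\prod_{i\in S}u_i$ in $F$. This is the only monomial of degree $j$ whose set of variables is exactly $S$. By inclusion–exclusion,

$$|c_S|=\Big|\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F_j(\mathbf 1_{S'})\Big|\le2^j(ed/j)^{2j}.$$

Expand $g$ as a multilinear polynomial in $v$. Monomials with two variables in one block vanish on encodings. Therefore

$$\mathbb E[g(v)\mid z]=F(0)+\sum_{S\neq\emptyset}c_SB^{-|S|}\prod_{i\in S}z_i.$$

Terms with $|S|\le T/10$ have equal means under $\mu_0$ and $\mu_1$. For $j=|S|>T/10$,

$$|c_S|B^{-j}\le\Big(\frac{200e^2d^2}{T^2B}\Big)^j\le2^{-40j}\le2^{-4T}.$$

There are at most $2^T$ terms, so $|\mathbb E_{\tilde\mu_0}g-\mathbb E_{\tilde\mu_1}g|\le8^{-T}$. Lemma 2.4 now supplies $P_0,P_1$. The required conditions define a nonempty rational polytope, which contains a rational point. ∎

For $0<\theta\le1$, turn $v$ into the feature vector $x=\mathbf 1-2\theta v$. Every such vector is within $\rho$-distance $2\theta$ of $\mathbf 1$. Also, under $P_b$ all but $8^{-T}$ of the mass lies on vectors $v$ with at most $T$ ones, and there are at most $(eB)^T$ of these. The feature distributions are therefore both

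$$(1,2\theta)\text{-clustered}\qquad\text{and}\qquad\big((eB)^T,2^{-T}\big)\text{-clustered}.\tag{4}$$

This remains true after mixing $P_0$ with $P_1$, or averaging over permutations of the coordinates.

### B.2 Proof of Theorem 4.1

All distributions below have rational probabilities, so they are realized by datasets of a common size.

*Lipschitz models.* A Hamming ball of radius $T/10$ in $\{0,1\}^T$ has at most $2^{0.47T}<2^{T/2}$ points. We can therefore greedily choose a $(T/2)\times T$ matrix over $\mathbb F_2$ in which every $T/10$ columns are independent. The uniform distribution $\mu_0$ on its row space has uniform order-$T/10$ marginals. By the same volume bound, some coset lies at Hamming distance greater than $T/10$ from the row space. Let $\mu_1$ be uniform on that coset, and apply Lemma B.1.

The feature vectors arising from $\tilde\mu_0$ and $\tilde\mu_1$ form sets $X_0,X_1$ at $\rho$-distance at least $2\beta$, where $\beta=\theta/\sqrt{10B}$. Thus

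$$f^*(x)=\max\{-\beta,\ \beta-\rho(x,X_0)\}$$

belongs to $\mathsf{Lip}$, equals $\beta$ on $X_0$, and equals $-\beta$ on $X_1$.

Let $D_0$ have a uniform label, with features from $P_0$ if $y=1$ and from $P_1$ if $y=-1$. Let $D_1$ be $D_0$ with the labels flipped. Their order-$d$ marginals agree. Since $\varphi$ is linear on $[-\beta,\beta]$,

$$L(f^*,D_0)=L(-f^*,D_1)\le\tfrac12-(1-2\cdot8^{-T})\beta.$$

Every $f$ has $L(f,D_0)+L(f,D_1)\ge2\varphi(0)=1$ by convexity. Hence

$$\mathcal E(f,D_0)+\mathcal E(f,D_1)\ge\frac{\theta}{\sqrt{10B}}.\tag{5}$$

*Linear models.* Put $q=T/20$, and take the nodes $0,\pm1$ and $\pm10j$ for $1\le j\le q$. The divided-difference weights $1/\prod_{t'\ne t}(t-t')$ annihilate all polynomials of degree at most $2q+1$. Rescale them to weights $\omega$ with $\omega(0)=1$. Then

$$\omega(\pm1)=-\frac12\prod_{j=1}^q\frac{100j^2}{100j^2-1}\le-\frac12,\qquad
|\omega(\pm10j)|=\frac{q!^2}{(100j^2-1)(q-j)!(q+j)!}\le\frac1{99j^2}.$$

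The positive and negative parts of $\omega$ have equal mass, at most $1.034$. Normalizing them gives two laws for $t$ that share their first $2q+1$ moments. Draw $t$ from the first or second law, and then draw $z$ uniformly among the strings with $T/2+t$ ones. Call the results $\mu_0$ and $\mu_1$. The conditional mean of $\prod_{i\in S}z_i$ is a polynomial of degree $|S|$ in $t$, so $\mu_0$ and $\mu_1$ agree to order $T/10$.

Apply Lemma B.1 and average each $P_b$ over all coordinate permutations. Define $D_b$ by adding an independent label that equals 1 with probability $4/5$. The order-$d$ marginals agree. Write

$$\bar x=\frac1m\sum_jx_j,\qquad a_0=1-\frac\theta B,\qquad a_\pm=a_0\pm\frac{2\theta}m.$$

All three numbers $a_0,a_\pm$ lie in $[0.99,1]$. Under $D_0$, we have $\bar x=a_0$ with probability at least $0.96$. Under $D_1$, each of $\bar x=a_+$ and $\bar x=a_-$ has probability at least $0.48$.

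By symmetry and convexity, averaging the coordinates of $w$ increases neither risk. It suffices to consider the models $x\mapsto s\bar x$ with $|s|\le1$. Their risks are

$$L_b(s)=\mathbb E_{D_b}\ell(s\bar x),\qquad \ell(z)=\tfrac45\varphi(z)+\tfrac15\varphi(-z).$$

The function $\ell$ is 1-Lipschitz, with slope $-3/5$ on $(-\frac12,\frac12)$ and slope $1/5$ above $\frac12$. Almost everywhere on the interval $\big(\frac1{2a_0},\frac1{2a_-}\big)\subset[0,1]$, we get

$$L_0'\ge\frac{0.96\cdot0.99}5-0.04>0.1,\qquad
L_1'\le\frac{0.48}5-\frac{3\cdot0.48\cdot0.99}5+0.04<-0.1.$$

This interval has length at least $\theta/m$. Since $L_0$ and $L_1$ are convex, every $f\in\mathsf{Lin}$ satisfies

$$\mathcal E(f,D_0)+\mathcal E(f,D_1)\ge\frac{\theta}{10\,TB}.\tag{6}$$

*Choice of parameters.* Let $c_1>0$ be a small constant, and require $c\le c_1$.

Suppose first that $r\ge k/d$ or $k<1/c_1$. The hypothesis on $r$ then gives $r=\Omega(\alpha)$. Take $T=20d$, $B=2^{51}$ and $\theta=r/2$. By (4), the datasets are $(1,r)$-clustered. Bounds (5) and (6) are $\Omega(r)$ and $\Omega(r/d)$.

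Otherwise, $e^{-ck}\le r<k/d$ and $k\ge1/c_1$. Take

$$T=20\lfloor c_1k\rfloor,\qquad B=\lceil2^{51}d^2/T^2\rceil,\qquad\theta=1.$$

For sufficiently small $c_1$, we have $10c_1k\le T\le20c_1k\le d$ and

$$(eB)^T\le\Big(\frac{2^{52}e}{100c_1^2}\Big)^{20c_1k}\Big(\frac dk\Big)^{40c_1k}\le\Big(\frac{ed}k\Big)^k,\qquad 2^{-T}\le e^{-ck}\le r.$$

By (4), the datasets are clustered as required. Bounds (5) and (6) are $\Omega(k/d)$ and $\Omega(k/d^2)$.

In both cases $m=TB=O(d^2/k)$. ∎

### B.3 Proof of Proposition 4.2

In this proof, the order of a function counts the label as an attribute. We first show that any function on a set of $M$ distinct records extends to a function of order at most $\log_2M$.

This is clear for $M=1$. Otherwise, choose an attribute that is not constant on the set. Some value of it is taken by at least one and at most $M/2$ records. By induction, interpolate on the other records. Then correct the chosen records by adding the indicator of that value times a function of order at most $\log_2(M/2)$.

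An $(N,0)$-clustered dataset $D$ has at most $2N$ distinct records. Let $Q$ share its order-$d$ marginals. For a record outside the support of $D$, take $g$ of order at most $\log_2(2N+1)$ that equals 1 there and 0 on the support. Then $\mathbb E_Qg^2=\mathbb E_Dg^2=0$, so $Q$ gives that record no mass. Interpolating the indicator of each record in the support now gives $Q=D$.

If $1\le k\le d/20$, then $d\ge20$ and $\log_2N\le0.29d$, which proves the last claim. ∎

### B.4 Proof of Proposition 4.3

Let $d=d_D(a)$. The functions of order at most $d$ in all $m+1$ attributes form a space of dimension at most

$$\sum_{j\le d}\binom{m+1}j(l-1)^j\le((m+1)l)^d.$$

A vertex $Q$ of the polytope of distributions sharing the marginals of $D$ is supported on at most that many records. Since $W_2(D,Q)\le a$, their feature vectors serve as centers for $D$. This proves the lower bound.

For the upper bound, put

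$$N=N_D(a/C),\qquad k=\max\Big\{1,\frac{\ln N}{\ln(2/a)}\Big\},\qquad d=\lfloor Ck/a\rfloor.$$

For large $C$ we have $N\le(ed/k)^k$. Part 3 of Theorem 3.1 then bounds the distance by $O(a/C+k/d)$, which is at most $a$. ∎
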